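# The Price of Non-Randomized Classification of Stationary Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Binary labels are predicted on-line from side information and past labels. Every randomized strategy can be replaced by a non-randomized one whose expected number of mistakes differs by at most $1/2$, for every stationary process and at every time. At high confidence the replacement is expensive. If $\delta=o((n\ln n)^{-1/2})$, then the number of additional mistakes in $n$ steps that can be guaranteed with probability $1-\delta$ on all stationary processes is, for the worst randomized strategy, asymptotically $\frac12\min(n,1/\delta)$. We also give a non-randomized Cesàro consistent classifier with a finite-sample oracle inequality. On a class of i.i.d. processes its worst-case excess error is $O(\sqrt{\ln n/n})$, while that of the plug-in classifier of Györfi and Ottucsák is at least of order $n^{-1/4}$.

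## I. INTRODUCTION

At each time $t=1,2,\dots$ a classifier has to guess a label $y_t\in\{0,1\}$. It knows the side information $x_1^t=(x_1,\dots,x_t)$, where $x_i\in\mathbb R^d$, and the earlier labels $y_1^{t-1}$. A *randomized strategy* is a sequence $\varphi=\{\varphi_t\}$ of measurable functions
$$\varphi_t:(\mathbb R^d)^t\times\{0,1\}^{t-1}\to[0,1],$$
which give the probability of guessing 1. A strategy $f$ with values in $\{0,1\}$ is *non-randomized*.

The data come from a stationary process $\{(X_t,Y_t)\}_{-\infty}^\infty$. The normalized number of mistakes, averaged over the randomization but not over the data, is
$$R_n(\varphi)=\frac1n\sum_{t=1}^n\bigl|\varphi_t(X_1^t,Y_1^{t-1})-Y_t\bigr|.$$
Put $\pi_t=\mathbf P\{Y_t=1\mid X_{-\infty}^t,Y_{-\infty}^{t-1}\}$. For ergodic processes, Algoet [1] showed that no strategy is asymptotically better than $R^*=\mathbf E\min(\pi_0,1-\pi_0)$.

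*Definition 1:* A strategy is *Cesàro consistent* if its loss $R_n$ tends to $R^*$ almost surely for every stationary and ergodic process.

Györfi, Lugosi, and Morvai [6] constructed a simple randomized strategy with this property. It also has a finite-sample guarantee: it is nearly as good as the best empirical Markov predictor, with an exponentially small probability of failure. Indeed, by Hoeffding's inequality [8], a strategy that tosses independent coins makes at most
$$nR_n(\varphi)+\sqrt{(n/2)\ln(1/\delta)}\tag{1}$$
mistakes with probability at least $1-\delta$.

Györfi and Ottucsák [7] gave a universal regression strategy for processes with a finite fourth moment, and obtained a *non-randomized* Cesàro consistent classifier by thresholding it at $1/2$. See Nobel [11] for related asymptotic results. For regression without side information, Morvai and Weiss [10] later showed that a second moment suffices for a different scheme.

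We ask how far the classification theorem of [7] can be improved. Can a non-randomized strategy also have the finite-sample guarantees of a randomized one? For individual sequences it cannot, since the labels may contradict every guess (Cover [4]). For stationary processes the answer depends on the confidence level. We measure the cost of replacing $\varphi$ by $f$ by the number of additional mistakes,
$$D_n=nR_n(f)-nR_n(\varphi)=\sum_{t=1}^n(1-2Y_t)(f_t-\varphi_t),\qquad D_0=0.$$

*Definition 2:* The *price of non-randomization* $\Pi_n(\delta)$ is the infimum of the numbers $B$ with the following property. For every $\varphi$ there is a non-randomized $f$ such that $\mathbf P\{D_n>B\}\le\delta$ for all stationary processes.

Our main result is that
$$\Pi_n(\delta)\sim\tfrac12\min(n,1/\delta)\qquad\text{if }\delta=o\bigl((n\ln n)^{-1/2}\bigr).$$
Thus the logarithmic dependence on $1/\delta$ in (1) becomes linear.

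The upper bound combines two classical devices. One is greedy balancing of rounding errors, in the spirit of Spencer [13] and Tijdeman [14]. The other is the passage between forward and backward prediction by stationarity, as in Bailey [2]. We also use the potential method [3], with the normal mixture of Robbins [12]. The lower bound starts from Cover's diagonal sequence.

Section II contains the upper bounds and Section III the lower bound. In Section IV we apply both to the partitioning estimates of [7], and we bound the error of the plug-in classifier of [7] from below.

## II. DERANDOMIZATION BY BALANCING SHIFTED COPIES

Imagine that a new copy of the classifier is started at every time instant. Each copy has seen all the data of the younger copies, so it can compute their guesses. It then chooses its own guess so as to cancel their weighted rounding errors.

Formally, fix $\varphi$ and continuous weight functions $a_t:\mathbb R\to\mathbb R$, $t\ge1$. A *window* of length $t$ is a string $w=(x_1^t,y_1^{t-1})$. Its suffix of length $j\le t$ is the window
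$$w^{(j)}=(x_{t-j+1}^t,\,y_{t-j+1}^{t-1}).$$
Suppose that $f_1,\dots,f_{t-1}$ have been defined, as well as numbers $e(w')$ for all windows $w'$ of length less than $t$. For a window $w$ of length $t$, put
$$D(w)=\sum_{s=1}^{t-1}(1-2y_s)(f_s-\varphi_s)(x_1^s,y_1^{s-1}),\qquad U(w)=\sum_{j=1}^{t-1}e(w^{(j)}).$$
Let $f_t(w)$ be the value $b\in\{0,1\}$ that minimizes
$$\bigl|U(w)+a_t(D(w))\,(b-\varphi_t(w))\bigr|,\tag{2}$$
with $b=0$ in case of a tie, and put
$$e(w)=a_t(D(w))\,(f_t(w)-\varphi_t(w)).$$
We call $f$ the *balanced version* of $\varphi$. It is measurable and does not depend on the process. If the current value of $D$ is stored for every copy, step $t$ takes $t$ evaluations of $\varphi$ and of the weight functions.

*Theorem 1:* Let $\varphi$ be any randomized strategy. For each of the following statements there is a balanced version of $\varphi$ that satisfies it for all stationary processes and all $n\ge1$.

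(a) $|\mathbf ED_n|\le1/2$.

(b) $\mathbf ED_n^2\le2n-1$.

(c) Given $0<\varepsilon\le1/2$ and $m\ge1$, for all $0<\delta<1$,
$$\mathbf P\Bigl\{|D_n|>\frac{1/2+\varepsilon}{\delta}+\beta_n(\delta)\Bigr\}\le\delta,\qquad\text{where }\ \beta_n(\delta)=\sqrt{2(n+m)\ln\frac{\sqrt{1+n/m}}{\varepsilon\delta}}.$$

The three parts use different weight functions. Ergodicity is not assumed.

The constant in (a) is optimal for every $n$. To see this, take $\varphi_1=1/2$ and $\varphi_t=y_{t-1}$ for $t\ge2$. For any non-randomized $f$, the constant process $X_t=0$, $Y_t=1-f_1(0)$ gives $D_n\ge1/2$.

If the horizon is known, we may take $m=n$ and $\varepsilon=1/2$ in (c). The bound is then $O(\sqrt{n\ln(1/\delta)})$, as in (1), for $(n\ln n)^{-1/2}\le\delta\le1/2$.

The proof uses two lemmas. Write
$$A_n=\max_{t\le n}\ \max_{|z|\le t-1}|a_t(z)|.$$

*Lemma 1:* For every stationary process, the balanced version satisfies
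$$\Bigl|\mathbf E\sum_{t=1}^na_t(D_{t-1})(D_t-D_{t-1})\Bigr|\le\frac{A_n}2.$$

*Proof.* We first show by induction that every window $w$ of length $t$ satisfies
$$\Bigl|\sum_{j=1}^te(w^{(j)})\Bigr|\le\frac{A_t}2.\tag{3}$$
We have $|U(w)|\le A_t/2$. For $t=1$ this holds because $U(w)=0$. For $t>1$ it follows from the induction hypothesis applied to $w^{(t-1)}$, whose suffixes are $w^{(1)},\dots,w^{(t-1)}$.

Consider the two numbers inside the absolute value in (2), for $b=0$ and $b=1$. The number $U(w)$ lies between them. Since $|D(w)|\le t-1$, their distance is at most $A_t$. If both were outside $[-A_t/2,A_t/2]$, they would lie on opposite sides of this interval, and their distance would exceed $A_t$. This proves (3).

Let $W_t=(X_1^t,Y_1^{t-1})$. Then $D(W_t)=D_{t-1}$, so
$$a_t(D_{t-1})(D_t-D_{t-1})=(1-2Y_t)\,e(W_t).$$
By stationarity, $(W_t,Y_t)$ has the same distribution as $(W_n^{(t)},Y_n)$. Hence
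$$\mathbf E\sum_{t=1}^n(1-2Y_t)\,e(W_t)=\mathbf E\Bigl\{(1-2Y_n)\sum_{t=1}^ne(W_n^{(t)})\Bigr\},\tag{4}$$
and (3) completes the proof. ∎

*Lemma 2:* Let $\Phi_0,\Phi_1,\dots$ be real convex functions on $\mathbb R$ such that
$$\tfrac12\bigl(\Phi_t(z+1)+\Phi_t(z-1)\bigr)\le\Phi_{t-1}(z)\tag{5}$$
for all $z$ and $t\ge1$. Choose $a_t(z)=\frac12\bigl(\Phi_t(z+1)-\Phi_t(z-1)\bigr)$. Then, for every stationary process,
$$\mathbf E\,\Phi_n(D_n)\le\Phi_0(0)+A_n/2.$$

*Proof.* For $|u|\le1$, convexity and (5) give
$$\Phi_t(z+u)\le\frac{1+u}2\Phi_t(z+1)+\frac{1-u}2\Phi_t(z-1)\le\Phi_{t-1}(z)+a_t(z)u.$$
Take $z=D_{t-1}$ and $u=D_t-D_{t-1}$, sum over $t$, and apply Lemma 1. ∎

*Proof of Theorem 1.* Part (a) is Lemma 1 with $a_t\equiv1$. Part (b) is Lemma 2 with $\Phi_t(z)=z^2-t$, for which $a_t(z)=2z$ and $A_n=2(n-1)$.

For (c), let $Z$ be normal with mean 0 and variance $1/m$, and put
$$M_t(z)=\varepsilon\,\mathbf Ee^{Zz-Z^2t/2}=\varepsilon\sqrt{\frac m{m+t}}\,\exp\frac{z^2}{2(m+t)}.$$
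These functions are convex. They satisfy (5) because $\cosh Z\le e^{Z^2/2}$. To limit the slope, define
$$\Phi_t(z)=\inf_{u\in\mathbb R}\bigl\{M_t(u)+|z-u|\bigr\}.$$
The expression in braces is jointly convex in $(z,u)$, so $\Phi_t$ is convex. It is also nonnegative and 1-Lipschitz, whence $A_n\le1$.

For every $u$ we have $\Phi_t(z\pm1)\le M_t(u\pm1)+|z-u|$, and therefore
$$\tfrac12\bigl(\Phi_t(z+1)+\Phi_t(z-1)\bigr)\le M_{t-1}(u)+|z-u|.$$
Taking the infimum over $u$ gives (5). Since $\Phi_0(0)\le\varepsilon$, Lemma 2 yields
$$\mathbf E\,\Phi_n(D_n)\le1/2+\varepsilon.$$
By Markov's inequality, with probability at least $1-\delta$ there is a $u$ such that
$$M_n(u)+|D_n-u|<(1/2+\varepsilon)/\delta.$$
Then $M_n(u)<1/\delta$, which means $|u|<\beta_n(\delta)$. Also $|D_n-u|<(1/2+\varepsilon)/\delta$, and (c) follows. ∎

*Remark.* UNBOUNDED COSTS. Suppose that a mistake at time $t$ costs $C_t\ge0$, revealed together with $Y_t$, and that $\{(X_t,Y_t,C_t)\}$ is stationary. An example is guessing the sign of an unbounded series, with its absolute value as the cost. Include the past costs in the windows, and multiply each term of $D_n$ and $D(w)$ by its cost. Identity (4) holds with the additional factors $C_t$ on the left and $C_n$ on the right.

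If $\mathbf EC_1<\infty$, the choice $a_t\equiv1$ gives $|\mathbf ED_n|\le\mathbf EC_1/2$. For $a_t(z)=2z$, the induction proving (3) gives the bound $c_1+\dots+c_{t-1}$, where the $c_i$ are the costs in the window. If $\mathbf EC_1^2<\infty$, expanding the square then yields
$$\mathbf ED_n^2\le n\mathbf EC_1^2+\mathbf E\{C_n(C_1+\dots+C_{n-1})\}\le(2n-1)\mathbf EC_1^2.$$

## III. A LOWER BOUND FOR ALL NON-RANDOMIZED STRATEGIES

We use the following elementary classifiers. Let $\mathcal Q_1,\mathcal Q_2,\dots$ be finite Borel partitions of $\mathbb R^d$, and let $G_\ell(x)$ be the cell of $\mathcal Q_\ell$ containing $x$. Fix $k,\ell\ge1$. The *context* at time $t>k$ is
$$\bigl(G_\ell(x_{t-k}),\dots,G_\ell(x_t),\,y_{t-k}^{t-1}\bigr).$$
Let $N_t(y)$ count the times $k<s<t$ that have the same context as $t$ and satisfy $y_s=y$. For $t\le k$, put $N_t(0)=N_t(1)=0$.

For $b\in\{0,1\}$, the classifier $H^{(k,\ell,b)}$ guesses the label with the larger count, and guesses $b$ if the counts are equal. Put
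$$\varphi^{(k)}=\tfrac12\bigl(H^{(k,1,0)}+H^{(k,1,1)}\bigr).$$
When the side information is constant, $\varphi^{(k)}$ is the empirical Markov predictor of order $k$ with ties broken by a fair coin, studied by Merhav, Feder, and Gutman [9].

*Theorem 2:* Let $r\ge2500$ be an integer and $k=\lceil6\sqrt r\ln r\rceil$. For every non-randomized strategy $f$ there is a stationary and ergodic process, with constant side information, such that with probability at least $1/r$,
$$nR_n(f)-nR_n(\varphi^{(k)})\ge\frac r2-4\sqrt r\ln r\qquad\text{for all }n\ge r.$$

Note that $k\le r$. The next lemma perturbs Cover's sequence so that a Markov predictor can learn it almost within one period. This prevents $f$ from making up for its early mistakes. In this lemma and in the proof of the theorem, the side information is identically 0.

*Lemma 3:* There is a binary sequence $v$ of period $r$ such that $f$ makes at least $r-2\sqrt r$ mistakes on $v_1^r$, and the blocks $v_i^{i+k-1}$, $i=1,\dots,r$, are pairwise different.

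*Proof.* Generate $V_1,\dots,V_r$ successively. Given $V_1^{t-1}$, let $V_t$ agree with the guess of $f$ with probability $\gamma=r^{-1/2}$. Extend the sequence periodically. By Markov's inequality, $f$ guesses correctly more than $2\sqrt r$ times on $V_1^r$ with probability at most $1/2$.

Fix $1\le i<j\le r$. The blocks starting at $i$ and $j$ coincide if
$$V_{i+s}=V_{j+s},\qquad s=0,\dots,k-1.$$
Reduce all indices to $\{1,\dots,r\}$. Each equation involves two different indices; mark the larger one. Since $k\le r$, an index occurs in at most two equations. So at least $k/2$ different indices are marked.

At a marked index $t$, the variable $V_t$ has to equal a specified earlier variable. Given $V_1^{t-1}$, this has probability at most $1-\gamma$. The two blocks therefore coincide with probability at most
$$(1-\gamma)^{k/2}\le e^{-\gamma k/2}\le r^{-3}.$$
There are fewer than $r^2$ pairs $(i,j)$, so the total probability of failure is at most $1/2+1/r<1$. ∎

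*Proof of Theorem 2.* Take $v$ from Lemma 3 and put $Y_t=v_{t+\theta}$, where $\theta$ is uniform on $\{0,\dots,r-1\}$. This process is stationary and ergodic. Consider the event $\theta=0$, which has probability $1/r$. On it, $f$ makes at least $r-2\sqrt r$ mistakes in the first $r$ steps.

The contexts at times $k+1,\dots,k+r$ are pairwise different. Hence both counts are zero, and $\varphi_t^{(k)}=1/2$, for all $t\le k+r$.

If $t>k+r$, the current context has occurred at time $t-r$. All its earlier occurrences were at times congruent to $t$ modulo $r$, and so carried the label $Y_t$. Thus $\varphi^{(k)}_t=Y_t$.

Consequently $nR_n(\varphi^{(k)})\le(k+r)/2$ for every $n$. For $n\ge r$, the difference in the theorem is at least
$$r-2\sqrt r-\frac{k+r}2\ge\frac r2-4\sqrt r\ln r.\qquad∎$$

*Corollary 1:* If $\delta_n>0$ and $\delta_n\sqrt{n\ln n}\to0$, then
$$\lim_{n\to\infty}\frac{\Pi_n(\delta_n)}{\min(n,1/\delta_n)}=\frac12.$$
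Moreover, for each fixed $p\ge1$,
$$\sup_\varphi\ \inf_f\ \sup_{\mathbf P}\ \mathbf E\,(D_n)_+^p\asymp\begin{cases}n^{p/2},&p\le2,\\ n^{p-1},&p>2,\end{cases}$$
where $f$ is non-randomized, $\mathbf P$ is stationary, and $z_+=\max(z,0)$.

*Proof.* Put $r=\min(n,\lceil1/\delta_n\rceil-1)$. Then $1/r>\delta_n$ and $r\sim\min(n,1/\delta_n)\to\infty$. Theorem 2 gives $\Pi_n(\delta_n)\ge(1/2-o(1))r$.

For the upper bound, first let $\delta_n\ge1/n$ and use Theorem 1(c) with $m=1$. For each fixed $\varepsilon$ we have $\beta_n(\delta_n)=O(\sqrt{n\ln n})=o(1/\delta_n)$, and $\varepsilon$ is arbitrary. If $\delta_n<1/n$, round $\varphi_t$ to a nearest integer, which gives $D_n\le n/2$.

We turn to the moments. For $\varphi\equiv1/2$, constant side information, and independent fair labels, $D_n+n/2$ is binomial with parameters $(n,1/2)$ for every $f$. This gives the lower bound of order $n^{p/2}$. Theorem 2 with $r=n$ gives the lower bound of order $n^{p-1}$.

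For $p\le2$ the upper bound follows from Theorem 1(b). For the strategy of Theorem 1(c) with $m=1$, integrating the quantile bound and using $|D_n|\le n$ gives, for any $p\ge1$,
$$\mathbf E|D_n|^p=O\Bigl((n\ln n)^{p/2}+\int_0^1\min(n,1/\delta)^p\,d\delta\Bigr).\tag{6}$$
For $p>2$ this is $O(n^{p-1})$. ∎

*Remark.* SCOPE OF THE LOWER BOUND. For fixed $n$ and $\delta<1/r$, periodicity is not essential. Insert an extra 0 after each period, independently with a small probability. The resulting stationary process is a function of an irreducible aperiodic finite Markov chain, and the law of $Y_1^n$ changes arbitrarily little.

The proof does use an order $k$ that grows with $r$. We do not determine whether the term $1/\delta$ is needed for $\delta\gg1/n$ if one competes only with the two constant classifiers, at one fixed time $n$.

## IV. CLASSIFICATION BY PARTITIONING ESTIMATES

As in [7], assume that the partitions $\mathcal Q_\ell$ are nested and asymptotically fine. The latter means that the largest diameter of a cell meeting any given ball tends to 0. Let $\{q_{k,\ell}\}$ be a probability distribution with positive entries.

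Let $\varphi^*_t$ be the weighted average of the guesses $H_t^{(k,\ell,b)}$, with weights proportional to
$$\tfrac12q_{k,\ell}\exp\bigl(-(t-1)R_{t-1}(H^{(k,\ell,b)})/\sqrt t\bigr).$$
Fix $0<\varepsilon\le1/2$. Let $f^*$ be the balanced version of $\varphi^*$ from Theorem 1(c), with $m=1$.

*Theorem 3:* The non-randomized strategy $f^*$ is Cesàro consistent. For every stationary process, every $n$, and every $0<\delta<1$, with probability at least $1-\delta$,
$$nR_n(f^*)\le\inf_{k,\ell,b}\Bigl\{nR_n(H^{(k,\ell,b)})+\sqrt{n+1}\,\ln\frac2{q_{k,\ell}}\Bigr\}+\sqrt n+\beta_n(\delta)+\frac{1/2+\varepsilon}\delta.\tag{7}$$
Suppose further that $q_{k,\ell}=c_0k^{-2}\ell^{-2}$, that $1/n\le\delta_n=o(1/(\sqrt n\ln n))$, and that $c<1/2$. Then, for all large $n$, no non-randomized strategy has this guarantee at $\delta=\delta_n$ with the last term replaced by $c/\delta_n$, even on ergodic processes.

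*Proof.* Lemma 1 of [7] has the following special case. For a convex loss with values in $[0,1]$ and learning rate $1/\sqrt t$, the cumulative loss of the exponentially weighted average exceeds that of an expert with initial weight $q$ by at most
$$\sqrt{n+1}\,\ln\frac1q+\frac12\sum_{t=1}^n\frac1{\sqrt t}\le\sqrt{n+1}\,\ln\frac1q+\sqrt n,\tag{8}$$
on every sequence. Applied to the absolute loss, this and Theorem 1(c) give (7).

For consistency, apply Theorem 1(c) with $n=j^2$ and $\delta=j^{-3/2}$. By the Borel–Cantelli lemma, $D_{j^2}/j^2\to0$ almost surely. Since $|D_t-D_{t-1}|\le1$, also $D_n/n\to0$. In view of (8) and Algoet's bound, it remains to show that
$$\inf_{k,\ell}\ \limsup_{n\to\infty}R_n(H^{(k,\ell,0)})\le R^*\quad\text{a.s.}$$
The argument is the standard one of [6], [7]. Put
$$h_t^{(k,\ell)}=\frac{N_t(1)}{N_t(0)+N_t(1)},\qquad 0/0=0,$$
so that $H_t^{(k,\ell,0)}=I\{h_t^{(k,\ell)}>1/2\}$. By [5, Theorem 2.2], the conditional error probability of this guess, given $X_{-\infty}^t,Y_{-\infty}^{t-1}$, is at most
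$$\min(\pi_t,1-\pi_t)+2|h_t^{(k,\ell)}-\pi_t|.\tag{9}$$
Let $\pi_t^{(k,\ell)}$ be the conditional probability of $Y_t=1$ given the context. There are finitely many contexts, so $h_t^{(k,\ell)}-\pi_t^{(k,\ell)}\to0$ almost surely by the ergodic theorem. The ergodic theorem and the strong law for bounded martingale differences now give
$$\limsup_{n\to\infty}R_n(H^{(k,\ell,0)})\le R^*+2\,\mathbf E|\pi_0^{(k,\ell)}-\pi_0|\quad\text{a.s.}$$
The last term tends to 0 as $k=\ell\to\infty$, by martingale convergence.

For the final assertion, apply Theorem 2 with $r=\lceil1/\delta_n\rceil-1\le n$. With probability greater than $\delta_n$, the given strategy makes at least $(1/2-o(1))/\delta_n$ more mistakes than one of $H^{(k,1,0)}$ and $H^{(k,1,1)}$. Since $k\le n$, the penalty of this classifier, $\sqrt n$, and $\beta_n(\delta_n)$ are all $O(\sqrt n\ln n)=o(1/\delta_n)$. ∎

We finally compare $f^*$ with the classifier of [7]. That classifier is $\hat f_t=I\{g_t>1/2\}$, where $g_t$ is the average of the estimates $h_t^{(k,\ell)}$ with weights proportional to
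$$q_{k,\ell}\exp\Bigl(-\frac1{\sqrt t}\sum_{s<t}(h_s^{(k,\ell)}-Y_s)^2\Bigr).$$

*Theorem 4:* For any partitions and initial weights as above, there are points $x',x''\in\mathbb R^d$ with the following property. If $\mathcal C$ is the class of i.i.d. processes with $X_t\in\{x',x''\}$, then for all large $n$,
$$\sup_{\mathcal C}\bigl(\mathbf ER_n(\hat f)-R^*\bigr)\ge\tfrac15n^{-1/4},\qquad\text{whereas}\qquad\sup_{\mathcal C}\bigl(\mathbf ER_n(f^*)-R^*\bigr)=O\Bigl(\sqrt{\tfrac{\ln n}n}\Bigr).$$

*Proof.* Put $\kappa=q_{1,1}e^{-48}/2$. Choose $K$ such that
$$\rho=\sum_{\max(k,\ell)>K}q_{k,\ell}\le\kappa/100,$$
and take two different points $x',x''$ in one cell of $\mathcal Q_K$.

Let $n$ be large and $\Delta=n^{-1/4}$. Let $X_t$ be uniform on $\{x',x''\}$, with $\pi_t=1/2+3\Delta$ at $x'$ and $\pi_t=1/2-\Delta$ at $x''$. The labels alone are then i.i.d. with mean $\mu=1/2+\Delta$.

For an estimate $h=h^{(k,\ell)}$, write $d_t=h_t-\pi_t$ and
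$$\Lambda_t=\sum_{s\le t}\bigl((h_s-Y_s)^2-(\pi_s-Y_s)^2\bigr)=\sum_{s\le t}\bigl(d_s^2-2d_s(Y_s-\pi_s)\bigr),\qquad Z_t=e^{-\Lambda_{t-1}/\sqrt t}.$$
Then $\hat f_t=1$ if and only if
$$\sum_{k,\ell}q_{k,\ell}\,Z_t^{(k,\ell)}\bigl(h_t^{(k,\ell)}-1/2\bigr)>0.\tag{10}$$
We study this sum for $t\in T=\{t:n/2\le t\le n\}$. All estimates below are uniform in $t\in T$.

First consider the terms with $k,\ell\le K$. These estimates do not distinguish $x'$ from $x''$, so they depend only on the labels. By Chebyshev's inequality, with probability $1-o(1)$ each of their finitely many contexts has occurred at least a constant times $n$ times. The sum of $Y_s-\mu$ over the occurrences of a context is a martingale with variance at most $n/4$. Hence, with probability $1-o(1)$, all these estimates satisfy $h_t-1/2\ge\Delta/2$.

For $h=h^{(1,1)}$, the labels at the successive visits to each of the two contexts are i.i.d. with mean $\mu$. The mean of $j$ such labels has variance at most $1/(4j)$, so $\sum_{s\le n}\mathbf E(h_s-\mu)^2=O(\ln n)$. The variable $\pi_s-\mu=\pm2\Delta$ is centered and independent of $h_s$, and thus
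$$\sum_{s\le n}\mathbf Ed_s^2=4\sqrt n+O(\ln n).$$
The same sum bounds the variance of the martingale part of $\Lambda_{t-1}$. Therefore
$$\mathbf E|\Lambda_{t-1}|/\sqrt t\le4\sqrt2+o(1)\le6,$$
and Markov's inequality gives $\mathbf P\{Z_t^{(1,1)}<e^{-48}\}\le1/8$. So with probability at least $7/8-o(1)$, the terms with $k,\ell\le K$ contribute at least $\kappa\Delta$ to (10).

The remaining terms contribute at least $-B_t$, where
$$B_t=\sum_{\max(k,\ell)>K}q_{k,\ell}\,Z_t^{(k,\ell)}\bigl(\Delta+|d_t^{(k,\ell)}|\bigr).$$
For any of the estimates and $0<\lambda\le1$, Hoeffding's lemma [8] gives
$$\mathbf E\bigl\{e^{-\lambda(\Lambda_t-\Lambda_{t-1})}\bigm|X_1^t,Y_1^{t-1}\bigr\}\le e^{-\lambda d_t^2+\lambda^2d_t^2/2}\le1-\lambda d_t^2/4.$$
Thus $\mathbf Ee^{-\lambda\Lambda_t}\le1$ and, by telescoping, $\sum_t\mathbf E\{e^{-\lambda\Lambda_{t-1}}d_t^2\}\le4/\lambda$. If also $\lambda\ge n^{-1/2}$, the Cauchy–Schwarz inequality yields
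$$\sum_{t\le n}\mathbf E\bigl\{e^{-\lambda\Lambda_{t-1}}(\Delta+|d_t|)\bigr\}\le n\Delta+2\sqrt{n/\lambda}\le3n\Delta.$$
For $t\in T$ we have $Z_t\le e^{-\Lambda_{t-1}/\sqrt n}+e^{-2\Lambda_{t-1}/\sqrt n}$. Hence $\sum_{t\in T}\mathbf EB_t\le6\rho n\Delta$, and
$$\sum_{t\in T}\mathbf P\{B_t\ge\kappa\Delta\}\le6\rho n/\kappa\le|T|/8.$$

Combining the two groups of terms, for large $n$ we get
$$\sum_{t\in T}\mathbf P\{X_t=x'',\ \hat f_t=1\}\ge|T|\bigl(\tfrac12-\tfrac18-\tfrac18-o(1)\bigr)\ge\frac n{10}.$$
On each of these events the conditional error probability exceeds $\min(\pi_t,1-\pi_t)$ by $2\Delta$, and it is never below this minimum. So $\mathbf ER_n(\hat f)-R^*\ge\Delta/5$.

For the second assertion, take any process in $\mathcal C$, and fix $\ell$ such that $\mathcal Q_\ell$ separates $x'$ from $x''$. The estimate $h^{(1,\ell)}$ meets at most eight contexts. The labels at the successive visits to each are i.i.d., with mean equal to the corresponding value of $\pi_t$. Therefore
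$$\sum_{t\le n}\mathbf E|h_t^{(1,\ell)}-\pi_t|\le1+8\Bigl(1+\sum_{j\le n}\frac1{2\sqrt j}\Bigr)=O(\sqrt n).$$
By (8) and (9), $\mathbf ER_n(\varphi^*)-R^*=O(n^{-1/2})$ uniformly on $\mathcal C$. Inequality (6) with $p=1$ completes the proof. ∎
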